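# Hyperspectral Super-Resolution Without the Multispectral Image: A Polyphase Factorization Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—Recovery guarantees for hyperspectral super-resolution combine a blurred and downsampled hyperspectral image (HSI) with a multispectral image (MSI). We ask for which blurs the MSI is needed at all. Under the low-rank canonical polyadic model, we prove a dichotomy that is decided by a linear-algebraic test on the blurring kernel. If the kernel fails the test, the HSI does not even determine a generic scene of rank one. If it passes, the HSI alone determines a generic scene up to $1-o(1)$ times the largest rank that a parameter count permits, as the three dimensions grow. With downsampling factor $d$, all separable kernels fail, and so do all kernels of width below $2d$. From width $2d$ on, almost every kernel passes, as does a Gaussian at all but finitely many tilts. For ranks up to a constant fraction of the image side, we also give an algorithm that recovers the scene by solving linear systems.

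## I. Introduction

Hyperspectral sensors resolve many wavelengths on a coarse spatial grid. *Hyperspectral super-resolution* (HSR) seeks the super-resolution image (SRI) that underlies such an HSI, and it usually takes the missing spatial detail from an MSI of the same scene. Kanatsoulis, Fu, Sidiropoulos and Ma [1] proved that the two images determine a generic SRI having a canonical polyadic decomposition (CPD) of moderate rank. Guarantees followed for Tucker models [2], block-term models [3], [4], and coupled CPDs with image-specific components [5].

These results all combine at least two images. In [1], the reason is easy to see. The blur is separable, so the HSI depends on the spatial factors $A,B$ only through compressed versions $P_1A,P_2B$. Separability, however, is a special property, which a Gaussian loses as soon as its axes are tilted against the pixel grid.

The work closest to ours is that of Wang *et al.* [6]. They write a general blur as a sum of separable ones and prove that fusion with an MSI remains possible under a Tucker model. CPD models have also been fitted to a single degraded image [7], [8], but we know of no identifiability theorem for that setting under downsampling.

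**Contributions:** We show that a non-separable blur can make the MSI unnecessary for identifiability.

1. We characterize the kernels for which the HSI alone identifies a generic low-rank SRI, and we give a recovery algorithm (Theorem 2). We call these kernels *rigid*.
2. We prove an explicit rank bound for every rigid kernel (Theorem 3) and show that it is asymptotically optimal (Corollary 1).
3. We show that rigid kernels exist exactly when the width is at least twice the downsampling factor, and that they then include tilted Gaussians (Theorem 4).

For the $600\times520\times180$ example of [1], that paper certifies rank $1024$ using an eight-band MSI. With a tilted $9\times9$ Gaussian, we certify rank $2149$ using no MSI.

## II. Problem Statement and Background

Let $d\ge2$, $I=dI_H$ and $J=dJ_H$. The SRI is

$$\underline Y_S=[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f\in\mathbb R^{I\times J\times K},\tag{1}$$

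where, as in [1], $(A,B,C)$ has an absolutely continuous distribution. A known nonzero kernel $\Phi\in\mathbb R^{q\times q}$ produces the $I_H\times J_H\times K$ HSI

$$\underline Y_H(x,y,k)=\sum_{m,n=0}^{q-1}\Phi(m,n)\,\underline Y_S(dx+m,\,dy+n,\,k).\tag{2}$$

Spatial indices start at zero, and the boundary is periodic, as in [6].

We call the SRI *identifiable* if no other sum of $F$ real rank-one tensors yields the same HSI. Comparing the number of observations with the number of parameters gives the benchmark

$$F_*=\frac{I_HJ_HK}{I+J+K-2}.\tag{3}$$

### A. Fusion-based Approaches

Suppose that the blur is separable, that $I\ge J$, and that an MSI with $K_M$ bands is also observed. Then [1, Theorem 3 and Corollary 1] guarantee recovery if $F\le I_HJ_H$ and

$$F\le 2^{\lfloor\log_2(K_MJ)\rfloor-2}\quad\text{or}\quad F\le\min\{I,(J-1)(K_M-1)\}.\tag{4}$$

The proof obtains $A$ and $B$ from the CPD of the MSI, and uses the HSI only to solve for $C$.

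### B. Challenges

Without the MSI, no observation has full resolution in either spatial mode. The operator (2) has only $q^2$ parameters, whatever the image size, so recovery theorems for random measurements do not apply. Moreover, a kernel of rank $r$ turns each term of (1) into $r$ terms with a common spectrum. For $r>1$ the resulting decomposition of the HSI is never unique.

## III. Tensor Algebra Preliminaries

We work over $\mathbb C$ and call a property *generic* if it holds outside a proper algebraic subset. Such a property holds almost surely for real parameters with a density. We repeatedly use semicontinuity: a lower bound on the rank of a polynomial matrix holds generically once it holds at one point.

The following theorem turns a dimension count into global uniqueness. The *Gauss map* of a variety sends a smooth point to its tangent space.

**Theorem 1** ([9, Theorem 1.5]) *Let $\mathcal X$ be the $n$-dimensional affine cone over an irreducible projective variety whose Gauss map is generically finite. Suppose that the sums of $F+1$ points of $\mathcal X$ form a set of dimension $(F+1)n$. Then a generic sum of $F$ points of $\mathcal X$ has only one such expression, up to order.*

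This is the affine form of the cited statement, applied within the span of $\mathcal X$. Uniqueness of the secant plane gives uniqueness of the points by the trisecant lemma.

We also need an elementary selection principle.

**Lemma 1** *Let $E\subseteq\mathbb C^n$ be a subspace. At each of $t$ indices, one homogeneous linear system is to be chosen from a family of systems that all vanish on $E$. Suppose that each $y\notin E$ violates some available system at all but at most $e$ indices. If $t\ge n+e$, the systems can be chosen to have common solution space $E$.*

*Proof:* While some $y\notin E$ remains a solution, exclude it at an unused index. Each step lowers the dimension, so fewer than $n$ indices have been used before any step. A suitable index therefore exists. ∎

## IV. Degradation as Polyphase Product

Let $r=\operatorname{rank}\Phi$, and write $\Phi=UV^T$ with $U,V\in\mathbb R^{q\times r}$. The *polyphase matrix* [10] of $U$ is the $d\times r$ matrix $U(z)$ with rows

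$$\sum_{\mu\ge0:\ d\mu+\alpha<q}z^\mu\,U(d\mu+\alpha,:),\qquad \alpha=0,\dots,d-1.$$

Define $V(w)$ in the same way. Both have degree at most $s=\lceil q/d\rceil-1$.

Let $\mathcal Z$ and $\mathcal W$ be the sets of $I_H$th and $J_H$th roots of unity. We describe $a\in\mathbb C^I$ by the vectors $a_z\in\mathbb C^d$ in the expansion

$$a(dx+\alpha)=\sum_{z\in\mathcal Z}z^x a_z(\alpha),$$

and we describe $b\in\mathbb C^J$ by vectors $b_w$, $w\in\mathcal W$. Substituting in (2) shows that the degraded version of $ab^T$ has Fourier coefficients

$$\pi(a,b)(z,w)=a_z^TU(z)V(w)^Tb_w.\tag{5}$$

Thus $\pi(a,b)=L(a)R(b)^T$, where $L(a)$ has rows $a_z^TU(z)$ and $R(b)$ has rows $b_w^TV(w)$.

Put $L(A)=[L(a_1),\dots,L(a_F)]$ and $R(B)=[R(b_1),\dots,R(b_F)]$, and call matrices of these forms *admissible*. For a left factor, admissibility means that each of the $F$ segments of row $z$ lies in the row space of $U(z)$. When $r>d$, this is a proper linear constraint. It is the source of the information that replaces the MSI.

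The changes of basis that respect the constraint form the algebra

$$\mathcal A_U=\{T\in\mathbb C^{r\times r}:\ \operatorname{row}(U(z)T)\subseteq\operatorname{row}(U(z))\ \text{ for all }z\in\mathcal Z\}.$$

Define $\mathcal A_V$ likewise, using $\mathcal W$. These are matrix algebras containing the identity, so they contain the inverses of their invertible elements. The same holds for the algebras of block matrices with blocks in $\mathcal A_U$, or in $\mathcal A_V$.

**Definition 1** *The kernel $\Phi$ is* rigid *if*

- *(R1) $U(z)$ and $V(w)$ have rank $d$ for all $z\in\mathcal Z$ and $w\in\mathcal W$; and*
- *(R2) the only matrices $T$ with $T\in\mathcal A_U$ and $T^T\in\mathcal A_V$ are the scalar matrices.*

The definition does not depend on the factorization $\Phi=UV^T$. Checking (R2) amounts to solving a linear system in $r^2$ unknowns.

## V. Polyphase Factorization for Super-Resolution

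Throughout, let

$$t_0=\begin{cases}q+d,&\text{if }\Phi\text{ is invertible},\\ r^2+(d+1)s,&\text{otherwise}.\end{cases}$$

### A. An Algebraic Algorithm

A rank factorization of one HSI band gives $L$ and $R$ up to a change of basis. Algorithm 1 first makes each factor admissible, and then reconciles the two choices. Each random draw is from a nondegenerate Gaussian on the solution space of a homogeneous linear system. The number of arithmetic operations is polynomial in the image size.

---
**Algorithm 1:** Recovery from the HSI alone

For each band $k$:

1. Compute a rank factorization $L_0R_0^T$ of the matrix of Fourier coefficients of $\underline Y_H(:,:,k)$.
2. Draw square $G_1,G_2$ such that $L_1=L_0G_1$ and $R_1=R_0G_2$ are admissible. Set $N=G_1^{-1}G_2^{-T}$.
3. Draw $(G,H)$, with $r\times r$ blocks in $\mathcal A_U$ and $\mathcal A_V$ respectively, such that $G=NH^T$.
4. Solve $L(\hat A)=L_1G$ and $R(\hat B)=R_1H^{-1}$. Return $\hat A\hat B^T$ as band $k$.

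---

### B. Identifiability Analysis

Our first lemma is modeled on subspace methods for blind multichannel identification [11], in which a column space determines a filter bank up to a structured ambiguity. We state it for subsets of frequencies because the large-rank argument needs them.

**Lemma 2** *Assume (R1), and keep only the rows indexed by a set $\mathcal Z'\subseteq\mathcal Z$ with $|\mathcal Z'|\ge Ft_0$. For generic $A$, the matrix $L(A)$ has full column rank, and $L(A)T$ is admissible if and only if every $r\times r$ block of $T$ lies in $\mathcal A_U$. The analogous statement holds for $R(B)$.*

*Proof:* Matrices $T$ with blocks in $\mathcal A_U$ always preserve admissibility. Both claims are therefore lower bounds on ranks, and one example for each suffices. Supporting the $a_f$ on disjoint sets of $t_0$ frequencies reduces both to the case $F=1$.

Suppose first that $\Phi$ is singular. For $y\ne0$, the polynomial $U(z)y$ is nonzero, since its coefficients are the entries of $Uy$. It has at most $s$ roots, so Lemma 1 gives an $a$ for which $L(a)$ has full column rank.

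If $T\notin\mathcal A_U$, some minor of order $d+1$ of $\begin{bmatrix}U(z)\\U(z)T\end{bmatrix}$ is a nonzero polynomial of degree at most $(d+1)s$. Away from its roots, some choice of $a_z$ puts $a_z^TU(z)T$ outside $\operatorname{row}(U(z))$. Lemma 1, with $n=r^2$ and $E=\mathcal A_U$, gives the second claim.

Now let $\Phi$ be invertible, and take $U$ to be the identity. Then $\operatorname{row}(U(z))$ consists of the vectors $x$ with $x(m+d)=zx(m)$ for $0\le m<q-d$. Choose a $d$th root $\zeta$ of each $z$ and set $a_z(\alpha)=\zeta^\alpha$. The rows of $L(a)$ are $(1,\zeta,\dots,\zeta^{q-1})$ with distinct $\zeta$, so $L(a)$ has full column rank.

If $L(a)T$ is admissible, each polynomial $\sum_k[T(k,m+d)-T(k-d,m)]\zeta^k$ has at least $q+d$ roots. Here rows outside $\{0,\dots,q-1\}$ are read as zero. These polynomials have degree less than $q+d$, so

$$T(k+d,m+d)=T(k,m)\qquad(k\in\mathbb Z,\ 0\le m<q-d).\tag{6}$$

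Conversely, (6) implies that $x\mapsto xT$ preserves the relations $x(m+d)=zx(m)$ for every $z$. Hence $\mathcal A_U$ is exactly the solution space of (6), and the second claim follows. ∎

**Lemma 3** *Let $\Phi$ be rigid, and consider factors supported on sets $\mathcal Z'$ and $\mathcal W'$ of at least $Ft_0$ frequencies each. For generic $(A,B)$, the equality $L(A')R(B')^T=L(A)R(B)^T$ implies that $A'=AG$ and $B'=BG^{-T}$ for some invertible $F\times F$ matrix $G$.*

*Proof:* By Lemma 2, the product has rank $Fr$. Hence $L(A')=L(A)T$ and $R(B')=R(B)T^{-T}$ for an invertible $T$. The blocks of $T$ lie in $\mathcal A_U$. The blocks of $T^{-T}$, and hence those of $T^T$, lie in $\mathcal A_V$. By (R2), every block of $T$ is scalar, say $T=G\otimes I_r$. Finally, $L$ and $R$ are injective by (R1). ∎

These lemmas lead to an exact description of the blurs for which the HSI can suffice.

**Theorem 2** *Assume (1), (2) and $I_H,J_H\ge t_0$.*

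1. *If $\Phi$ is not rigid, then for every $F\ge1$ the SRI is almost surely not identifiable.*
2. *If $\Phi$ is rigid and $F\le\min\{I_H,J_H\}/t_0$, then almost surely the SRI is identifiable and Algorithm 1 returns it.*

The proof is in Appendix A. Theorem 2 allows $K=1$, so it also recovers a low-rank gray-level image from one low-resolution frame. Using the bands jointly permits much larger ranks.

**Theorem 3** *Assume (1) and (2), with $\Phi$ rigid. Let $p_1,p_2,h,m_1,m_2$ be positive integers such that, for all $u\in\{\lfloor I_H/p_1\rfloor,\lceil I_H/p_1\rceil\}$ and $v\in\{\lfloor J_H/p_2\rfloor,\lceil J_H/p_2\rceil\}$,*

$$u\ge\max\{t_0,\,dm_2+s\},\qquad v\ge\max\{t_0,\,dm_1+s\},\tag{7a}$$

$$h+d\max\{m_1u,\ m_2v,\ u+v\}\le uv-s\min\{u,v\},\tag{7b}$$

$$h+\left\lceil\frac{(p_1-1)h}{m_1}\right\rceil+\left\lceil\frac{(p_2-1)h}{m_2}\right\rceil\le K.\tag{7c}$$

*If $F<p_1p_2h$, then almost surely the HSI determines the SRI and its $F$ rank-one terms, up to order.*

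Appendix B contains the proof. It divides the frequency grid into $p_1\times p_2$ blocks and assigns $h$ terms to each block. A suitable choice of the integers, made in Appendix C, reaches the benchmark (3).

**Corollary 1** *For every $\varepsilon\in(0,1)$ there is an $n_0=n_0(\varepsilon,d,q)$ with the following property. Let $I_H,J_H,K\ge n_0$, and let $\Phi$ be rigid. Then the SRI is almost surely identifiable if $F\le(1-\varepsilon)F_*$, and almost surely not identifiable if $F>F_*$.*

No relation among the three dimensions is required. For large images, there are thus no intermediate kernels: the largest identifiable rank is either zero or $(1-o(1))F_*$.

### C. When the Kernel Is Rigid

**Theorem 4** *Assume $I_H,J_H\ge q+d$.*

1. *The kernel $\Phi$ is not rigid if $\operatorname{rank}\Phi\le d$, or if $q<2d$, or if $d\ge3$ and $\Phi(m,n)=\Phi(q-1-m,n)$ for all $m,n$.*
2. *If $q\ge2d$, almost every $q\times q$ kernel is rigid. Moreover, fix $g,g'\in\mathbb R^q$ without zero entries and $m_0,n_0\in\mathbb R$. Then*

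$$\Phi_\rho(m,n)=g(m)\,g'(n)\,e^{\rho(m-m_0)(n-n_0)}\tag{8}$$

*is invertible and rigid for all real $\rho$ outside a finite set that does not depend on the image size.*

See Appendix D for the proof. When $g$ and $g'$ are sampled Gaussians, (8) is a Gaussian with tilt parameter $\rho$.

The experiments of [1] use $d=4$, $q=9$ and $\rho=0$. That kernel is not rigid, but every sufficiently small nonzero tilt makes it rigid. Part 1 also shows that non-separability is not enough. For $d\ge3$, every centered, radially symmetric kernel fails.

## VI. Numerical Examples

Table I evaluates Theorem 3 on four image sizes from [1]. We take $d=4$ and any invertible rigid $9\times9$ kernel, so $s=2$ and $t_0=13$. The entries are proved bounds, not simulation results.

TABLE I: Largest certified rank with and without the MSI.

| SRI size | Bound (4), with MSI | Theorem 3, no MSI | $\lfloor F_*\rfloor$ | $(p_1,p_2,h,m_1,m_2)$ |
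|---|---|---|---|---|
| $80\times84\times204$ | 84 ($K_M=6$) | 203 | 234 | $(1,1,204,1,1)$ |
| $144\times144\times200$ | 144 ($K_M=6$) | 399 | 533 | $(2,2,100,2,2)$ |
| $608\times336\times103$ | 608 ($K_M=4$) | 911 | 1258 | $(8,3,38,6,4)$ |
| $600\times520\times180$ | 1024 ($K_M=8$) | 2149 | 2704 | $(10,5,43,5,3)$ |

In the last row, $u=15$ and $v=26$. Condition (7b) reads $355\le360$, and (7c) reads $179\le180$. The second column is only a point of reference: it concerns a separable blur, and sharper CPD uniqueness theorems would raise it.

Identifiability does not make a small tilt robust to noise. Truncating the exponential series in (8) after $d$ terms gives a kernel $\Phi'$ of rank at most $d$, with $\sum_{m,n}|\Phi_\rho(m,n)-\Phi'(m,n)|=O(|\rho|^d)$. For large enough images, Theorems 2 and 4 supply a second SRI $\underline Y_S'$ that $\Phi'$ cannot distinguish from $\underline Y_S$. By Young's inequality, the two HSIs produced by $\Phi_\rho$ satisfy

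$$\|\underline Y_H-\underline Y_H'\|_F\le O(|\rho|^d)\,\|\underline Y_S-\underline Y_S'\|_F.$$

Worst-case error amplification therefore grows at least as fast as $|\rho|^{-d}$ when the blur approaches a separable one.

## VII. Conclusion

Under the CPD model, whether a second image is needed for identifiability depends on the blur. A non-rigid kernel leaves every rank ambiguous, whereas a rigid kernel identifies asymptotically every rank that the size of the HSI allows. Rigid kernels first appear at width $2d$.

These results assume a known kernel, periodic boundaries, generic factors and exact data. Upper bounds on noise sensitivity, and an efficient algorithm for the full range of Theorem 3, remain open.

## Appendix A: Proof of Theorem 2

*Part 1.* Suppose that (R1) fails, say $x^TU(z)=0$ with $x\ne0$. Let $e$ be the vector whose only nonzero coefficient is $e_z=x$. Then (2) annihilates $eb^T$ for every $b$. Since the operator is real, the same holds for the real and imaginary parts of $e$. One of these is nonzero, and adding it to $a_1$ changes the SRI but not the HSI. The argument for $V$ is the same.

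Suppose next that (R1) holds and (R2) fails. The space of matrices in (R2) is closed under conjugation, so it contains a real non-scalar $T$. Adding a multiple of the identity makes $T$ invertible. Define $a'$ and $b'$ by

$$L(a')=L(a_1)T,\qquad R(b')=R(b_1)T^{-T}.$$

These vectors are unique by (R1). Their coefficients are therefore conjugate-symmetric, so $a'$ and $b'$ are real. Also, $\pi(a',b')=\pi(a_1,b_1)$. By Lemma 2, $L(a_1)$ has full column rank, so $a'$ is not a multiple of $a_1$. Replacing $(a_1,b_1)$ by $(a',b')$ changes the SRI but not the HSI.

*Part 2.* Band $k$ equals $A_kB^T$, where $A_k=A\operatorname{Diag}(C(k,:))$ and the pair $(A_k,B)$ is generic. By Lemma 3, no other matrix of rank at most $F$ has the same degraded version. This proves identifiability.

In Step 2 of Algorithm 1, the true factors provide invertible solutions. Hence $G_1$ and $G_2$ are almost surely invertible. By Lemma 2, $L_1=L(A_k)G_0$ and $R_1=R(B)H_0$, where $G_0$ and $H_0$ are invertible and have blocks in $\mathcal A_U$ and $\mathcal A_V$.

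Since $L_1NR_1^T=L_0R_0^T=L(A_k)R(B)^T$, we have $N=G_0^{-1}H_0^{-T}$. Thus $(G_0^{-1},H_0)$ solves the system in Step 3, and the drawn $G$ and $H$ are almost surely invertible. The matrices $L_1G$ and $R_1H^{-1}$ are admissible, and

$$L_1G\,(R_1H^{-1})^T=L_1NR_1^T.$$

Lemma 3 now gives $\hat A\hat B^T=A_kB^T$. ∎

## Appendix B: Proof of Theorem 3

The main step is a Jacobian computation. It adapts the splitting technique for secant varieties of Segre varieties [12], [13] to the frequency-dependent forms (5).

**Lemma 4** *Let $\Phi$ be rigid, assume (7), and let $F\le p_1p_2h$. Then the Jacobian of $(A,B,C)\mapsto\sum_f\pi(a_f,b_f)\otimes c_f$ has generic rank $F(I+J+K-2)$.*

*Proof:* The range of the Jacobian is the sum over $f$ of the spaces

$$\big[\pi(\mathbb C^I,b_f)+\pi(a_f,\mathbb C^J)\big]\otimes c_f+\pi(a_f,b_f)\otimes\mathbb C^K.\tag{9}$$

Each has dimension at most $I+J+K-2$. It suffices to prove the lower bound for $F=p_1p_2h$. The sum is then direct, and so is every partial sum.

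We will use the following consequence of (R1). For $z\in\mathcal Z$ and $x\ne0$, the vector $U(z)^Tx$ is nonzero, and so

$$x^TU(z)V(w)^T=0\quad\text{for at most }s\text{ values of }w.\tag{10}$$

The same holds with the two modes exchanged.

*Step 1: Splitting into blocks.* Partition $\mathcal Z$ into $p_1$ sets and $\mathcal W$ into $p_2$ sets, as evenly as possible. Assign $h$ terms to each block $\mathcal Z'\times\mathcal W'$, and call them its *residents*. Restrict the factors of these terms to be supported on $\mathcal Z'$ and $\mathcal W'$.

Decompose the variations of $a_f$ and $b_f$ according to the two partitions. This writes the range of the Jacobian as a direct sum over the blocks. On a block of size $u\times v$, the summand is spanned by three kinds of spaces:

- Each of the $h$ residents contributes $\mathcal T_f\otimes c_f+\pi(a_f,b_f)\otimes\mathbb C^K$, where $\mathcal T_f=\pi(\mathbb C^{du},b_f)+\pi(a_f,\mathbb C^{dv})$.
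- Each of the $(p_1-1)h$ other terms with $b_f$ supported on $\mathcal W'$ contributes $\pi(\mathbb C^{du},b_f)\otimes c_f$.
- Each of the $(p_2-1)h$ other terms with $a_f$ supported on $\mathcal Z'$ contributes $\pi(a_f,\mathbb C^{dv})\otimes c_f$.

We claim that this summand generically has dimension at least

$$h\,(p_1du+p_2dv+K-2).\tag{11}$$

Summing (11) over the blocks gives $p_1p_2h(I+J+K-2)$, as required. By semicontinuity on the linear space of factors with the prescribed supports, we may verify (11) with a different choice of parameters for each block.

*Step 2: Splitting into bands.* Fix a block, and take each $c_f$ to be a coordinate vector. Give every resident its own band. Place the terms of the second kind in further bands, at most $m_1$ in each. Place those of the third kind in still further bands, at most $m_2$ in each. Condition (7c) provides enough bands.

The summand is now a direct sum over the bands. Every band contains the $h$ resident vectors $\pi(a_f,b_f)$, together with the spaces assigned to it.

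*Step 3: The assigned spaces.* By Lemma 3 for a single term, the generic fiber of $\pi$ on the block has dimension one. In characteristic zero, the generic rank of the differential equals the dimension of the image. Hence $\dim\mathcal T_f=d(u+v)-1$.

Consider a band with $m\le m_1$ terms of the second kind, and fix $z\in\mathcal Z'$. By (10), (7a) and Lemma 1, the equations

$$\sum_f x_f^TU(z)V(w)^T(b_f)_w=0\qquad(w\in\mathcal W')$$

generically force all $m$ vectors $x_f\in\mathbb C^d$ to vanish. This holds for all $z\in\mathcal Z'$ at once, so the assigned space has dimension $mdu$. Likewise, $m\le m_2$ terms of the third kind give dimension $mdv$.

*Step 4: The resident vectors.* The values of $\pi$ on the block span all coordinates $(z,w)$ at which $U(z)V(w)^T\ne0$. By (10) and its counterpart, there are at least $uv-s\min\{u,v\}$ such coordinates.

In the band of resident $f$, the vector $\pi(a_f,b_f)$ already lies in $\mathcal T_f$. Apart from this case, the resident vectors in a band depend on parameters that do not occur in its assigned space. By (7b), they can be chosen one after another outside the span obtained so far. They add $h-1$ dimensions in each resident's band and $h$ dimensions in every other band. By semicontinuity, these counts hold in all bands simultaneously.

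The total is

$$h\big(d(u+v)-1\big)+(p_1-1)hdu+(p_2-1)hdv+Kh-h,$$

which equals (11). ∎

To prove Theorem 3, let $\mathcal X$ be the closure of the set of tensors $x\otimes c$ with $x=\pi(a,b)$. This is an irreducible cone. Its tangent space at a generic point is

$$\mathcal T\otimes c+x\otimes\mathbb C^K,\qquad \mathcal T=\pi(\mathbb C^I,b)+\pi(a,\mathbb C^J).$$

Lemma 3 gives $\dim\mathcal T=I+J-1$, so $\dim\mathcal X=I+J+K-2$.

Since $p_1p_2h\ge2$, condition (7c) forces $K\ge2$. Suppose that $x'\otimes\mathbb C^K$ lies in the tangent space. Contracting with a nonzero covector that annihilates $c$ shows that $x'\in\mathbb Cx$. The tangent space therefore determines the line $\mathbb Cx$. Its quotient by $x\otimes\mathbb C^K$ is $(\mathcal T/\mathbb Cx)\otimes c$, which determines $\mathbb Cc$. Thus the Gauss map is generically injective.

Lemma 4 for $F+1$ terms and Theorem 1 now show that the HSI determines the terms $\pi(a_f,b_f)\otimes c_f$. By Lemma 3, each of these determines $a_f\circ b_f\circ c_f$. ∎

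## Appendix C: Proof of Corollary 1

*Sufficiency.* By symmetry, assume $I_H\ge J_H$. Put $\theta=K/(I+J+K-2)$, so that $F_*=\theta I_HJ_H$. Note that $\theta I_H\ge\min\{I_H,K\}/(2d+1)$.

Take $\ell$ large in terms of $\varepsilon,d,q$, and then take $n_0$ large in terms of $\ell$ and these parameters. Set

$$p_1=\lfloor\theta I_H/\ell\rfloor,\quad p_2=\lfloor J_H/\ell\rfloor,\quad \bar u=I_H/p_1,\quad \bar v=J_H/p_2.$$

Both $\theta\bar u$ and $\bar v$ lie in $[\ell,2\ell]$. Let

$$\varphi=(1-\varepsilon/2)\big(1-(1-\varepsilon)\theta\big)\in[\varepsilon/2,\,1-\varepsilon/2],$$

and choose

$$h=\lfloor(1-\varepsilon)\theta\bar u\bar v\rfloor+1,\qquad m_1=\lfloor\varphi\bar v/d\rfloor,\qquad m_2=\lfloor\varphi\bar u/d\rfloor.$$

Then $p_1p_2h>(1-\varepsilon)F_*$ and $h\le4\ell^2+1$. Below, $o(1)$ refers to $\ell\to\infty$ and is uniform in the image size.

Condition (7a) holds for large $\ell$ because $\varphi\le1-\varepsilon/2$. After division by $uv$, the right side of (7b) is $1-o(1)$. The left side is at most

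$$(1-\varepsilon)\theta+\varphi+o(1)\le1-\varepsilon^2/2+o(1).$$

For (7c), use $\varphi\ge(1-\varepsilon/2)(1-\theta)$ and $\theta/(1-\theta)=K/(I+J-2)$ to obtain

$$\frac{p_1h}{m_1}+\frac{p_2h}{m_2}=(1+o(1))\frac{(1-\varepsilon)\theta(I+J)}{\varphi}\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon/2}\,K.$$

For large $\ell$ this is at most $(1-\varepsilon/4)K$. For large $n_0$, we also have $h+2\le\varepsilon K/4$. Hence (7) holds, and Theorem 3 applies.

*Necessity.* Lemmas 2–4 and the choice above remain valid for $d=q=1$ and $\Phi=1$, when nothing is degraded. Apply them in that case to the format $I\times J\times K$, with $\varepsilon=1/4$. They show that the parametrization (1) has generic Jacobian rank $F(I+J+K-2)$ for all $F\le\frac34d^2F_*$.

This range includes $\lfloor F_*\rfloor+1$, and the generic rank is nondecreasing in $F$. For every $F>F_*$, the rank therefore exceeds $I_HJ_HK$, and so exceeds the rank of the map from the factors to the HSI.

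Near almost every real point, the latter map has constant rank, and its fiber is a manifold. Some tangent vector of this fiber has a nonzero image under the differential of (1). The SRI thus varies along the fiber. ∎

## Appendix D: Proof of Theorem 4

*Part 1.* We may assume (R1), so $r\ge d\ge2$. If $r=d$, both algebras contain every matrix, and (R2) fails.

If $q<2d$, the last rows of $U(z)$ and $V(w)$ are nonzero constant vectors $x^T$ and $y^T$. The rank-one matrix $T=yx^T$ satisfies $T\in\mathcal A_U$ and $T^T\in\mathcal A_V$, so (R2) fails.

In the mirror-symmetric case, let $e(m)=\sin\big(2\pi(m-\frac{q-1}2)/d\big)$. This sequence is $d$-periodic, is nonzero for $d\ge3$, and is odd about $(q-1)/2$. The columns of $U$ are even about that point. Hence $(e(0),\dots,e(d-1))\,U(1)=0$, which contradicts (R1).

*Part 2.* Let $\mathcal D$ be the solution space of (6). An invertible kernel with $q\ge d$ satisfies (R1). Take $U$ to be the identity and $V=\Phi^T$. By the proof of Lemma 2, the kernel is then rigid if and only if the system

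$$T\Phi=\Phi S^T,\qquad T,S\in\mathcal D,\qquad T(0,0)=0\tag{12}$$

has only the zero solution. This is a Zariski-open condition on $\Phi$ that does not involve the image size. It therefore suffices to prove the statement about (8).

Conjugation by $\operatorname{Diag}(1,\lambda,\dots,\lambda^{q-1})$ preserves $\mathcal D$, so we may take $m_0=n_0=0$. With $\tau=e^\rho$, the kernel is $g(m)g'(n)\tau^{mn}$. It is a scaled Vandermonde matrix, invertible for $\rho\ne0$.

The coefficients of (12) are polynomials in $\tau$. If the system has a nonzero solution for infinitely many $\tau$, it has one for every $\tau$. We assume this and derive a contradiction as $\tau\to\infty$.

*Step 1: Rescaling.* Put $\eta=\tau^{-1/2}$. Then $\Phi=\Gamma Q\Gamma'$, where

$$Q(m,n)=\eta^{(m-n)^2},\quad \Gamma=\operatorname{Diag}\big(g(m)\tau^{m^2/2}\big),\quad \Gamma'=\operatorname{Diag}\big(g'(n)\tau^{n^2/2}\big).$$

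Let $\tilde T=\Gamma^{-1}T\Gamma$ and $\tilde S=\Gamma'^{-1}S\Gamma'$. Scale the solution so that the largest entry of these two matrices has modulus one. Equation (12) becomes $\tilde TQ=Q\tilde S^T$, that is,

$$\sum_m\tilde T(k,m)\,\eta^{(m-n)^2}=\sum_m\tilde S(n,m)\,\eta^{(m-k)^2}\qquad\text{for all }k,n.\tag{13}$$

By (6), moving from $(k,m)$ to $(k+d,m+d)$ within either rescaled matrix multiplies the entry by a nonzero constant times $\eta^{-2d(m-k)}$. Since all entries are bounded,

$$\tilde T(k,m),\ \tilde S(k,m)=O\big(\eta^{2d|m-k|}\big)\qquad\text{if }k<m<q-d\ \text{ or }\ d\le m<k.\tag{14}$$

Relation (6) also forces some entries to vanish:

$$\tilde T(k,m)=\tilde S(k,m)=0\qquad\text{if }k<d\le m\ \text{ or }\ m<q-d\le k.\tag{15}$$

*Step 2: The limit is diagonal.* Pass to a sequence $\eta\to0$ along which both matrices converge. By (13), $\tilde T$ and $\tilde S^T$ have the same limit.

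Let $k<n$. If $n<q-d$, then $\tilde T(k,n)\to0$ by (14). If $k\ge d$, then $\tilde S(n,k)\to0$ by (14). Otherwise $k<d\le q-d\le n$, and $\tilde T(k,n)=0$ by (15). Exchanging $\tilde T$ and $\tilde S$ handles $k>n$.

The common limit is therefore a nonzero diagonal matrix $\operatorname{Diag}(\delta)$. By (6) and (12), $\delta$ is $d$-periodic and $\delta(0)=0$.

*Step 3: The diagonal is constant.* Fix $1\le\alpha<d$. We show that $\delta(\alpha-1)=\delta(\alpha)$. At $n=k+1$, equation (13) reads

$$\tilde T(k,k+1)-\tilde S(k+1,k)=\eta\,\big(\delta(k+1)-\delta(k)\big)+o(\eta).\tag{16}$$

If $\alpha+2d<q$, take $k=\alpha-1+d$. Both entries on the left of (16) are $o(\eta)$ by (14), and the claim follows.

If $\alpha+2d=q$, take $k=\alpha-1$. The first entry is $o(\eta)$ by (14). The second is zero, because two applications of (6) give $S(\alpha,\alpha-1)=S(q,q-1)=0$. The claim follows again.

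If $\alpha+2d>q$, use (13) with $k=\alpha$ and $n=\alpha-1+d\ge q-d$, and divide by $\eta^{(d-1)^2}$. The entries $\tilde T(k,k+j)$ and $\tilde S(n,n-j)$ then carry the weight $\eta^{j^2-2j(d-1)}$. For $j<0$, this weight tends to zero.

For $j>0$, (15) shows that $\tilde T(k,k+j)$ can be nonzero only if $k+j<d\le q-d$. Likewise, $\tilde S(n,n-j)$ can be nonzero only if $n-j\ge q-d\ge d$. In both cases (14) applies, so the weighted term is $O(\eta^{j^2+2j})$. Only the terms with $j=0$ survive in the limit, and they give $\delta(\alpha)=\delta(\alpha-1+d)=\delta(\alpha-1)$.

Hence $\delta=0$, which contradicts Step 2. ∎
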